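\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\R}{\mathbb R}
\newcommand{\Rb}{\bar{\mathbb R}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cT}{\mathcal T}
\newcommand{\cS}{\mathcal S}
\newcommand{\cM}{\mathcal M^{+}}
\newcommand{\bo}{\bar\omega}
\newcommand{\one}{\mathbf 1}

\title{A Short Proof of a Corrected Dynamic Programming Principle\\
under Expectation Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

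\begin{document}
\maketitle

\begin{abstract}
Chow, Yu and Zhou stated a dynamic programming principle for non-Markovian
control with an expectation constraint at every date, in which a supermartingale
carries the constraint level forward. We show that the statement is false, even
for uncontrolled Brownian motion with bounded continuous data. We then give a
short proof of a principle with one level for each of countably many constraints,
assuming their measurability and stability conditions and that the expectations
are well defined. The supermartingale formula is recovered from it when the
constraint process is adapted, its mean is lower semi-continuous in time, and the
reward is quasi-integrable. In that setting, and if the value is not $+\infty$,
the formula holds exactly when every admissible law has an auxiliary
supermartingale. If the negative part of the constraint process is also uniformly
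integrable, the formula always holds for the problem constrained at all finitely
valued stopping times.
\end{abstract}

\section{Introduction}\label{sec-int}
The dynamic programming principle (DPP) expresses the value of a control problem
through its value at a later time. A constraint in expectation does not survive
conditioning, so its level has to become part of the state. For a terminal
constraint, Bouchard, Elie and Touzi \cite{BET} let the level move as a
martingale, and Bouchard and Nutz \cite{BN} obtained a weak DPP in this way.
Constraints at finitely many dates are treated in \cite{BP}. For diffusions with
countably many constraints, Bayraktar and Yao \cite{BY1,BY2} proved a strong DPP
whose additional states are the conditional expected costs.

Chow, Yu and Zhou \cite{CYZ} work with abstract sets of laws on path space, as in
\cite{NvH,ET}, and impose $E^P[\eta_s]\le m$ at every date $s$. Their main result
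\cite[Theorem 2.1]{CYZ} is a DPP in which $m$ is replaced at a stopping time
$\tau$ by $M_\tau$, where $M$ is a supermartingale that dominates $\eta$ and
starts below $m$.

\emph{That theorem is false as stated, so it cannot be proved at its printed
strength.} Such an $M$ forces $E^P[\eta_\sigma]\le m$ at stopping times $\sigma$,
and this does not follow from the constraint at deterministic dates. We give a
counterexample (Proposition \ref{prop:false}), which we have not seen in the
literature. We then prove three results under the measurability and stability
assumption of \cite{CYZ}, for a quasi-integrable reward.

(i) A DPP holds for countably many quasi-integrable constraints if each has its
own level (Theorem \ref{thm:budget}). This covers the value function of
\cite{CYZ} when the $\eta_s$ are quasi-integrable and $s\mapsto E^P[\eta_s]$ is
lower semi-continuous.

(ii) Let $\eta$ be adapted, with lower semi-continuous mean. The formula of
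\cite{CYZ} holds if every admissible law has an auxiliary supermartingale. When
the value is not $+\infty$, it holds only then (Theorem \ref{thm:super}). The
conditions on $\eta$ and on the reward are used tacitly in \cite{CYZ}, and none
of them can be deleted from our theorem (Remark \ref{rem:sharp}).

(iii) Let $\eta$ be adapted, with lower semi-continuous paths and uniformly
integrable negative part. The same formula always holds if the constraint is
imposed at all finitely valued stopping times (Theorem \ref{thm:stop}).

Our proof follows the usual scheme of conditioning, selection and pasting
\cite{NvH,ET,CYZ}. The use of one level per constraint is taken from
\cite{BY1,BY2}, and Theorem \ref{thm:budget} is an abstract counterpart of
\cite[Theorem 5.1]{BY2}. Those papers also verify measurability and stability for
their models, which we assume, as \cite{CYZ} does.

The simplification comes from three points. First, the new levels can be taken to
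be conditional expectations, so their existence is immediate. We need no
aggregation, Mertens decomposition, martingale representation or zero-one law.
Second, expired constraints are kept. The constraints then need no time structure,
and a pasted law is seen to be admissible in one line. Third, we select only once,
under the law of the stopped path and above an integrable minorant of the value.
The Jankov--von Neumann theorem then replaces the $\varepsilon$-optimal selection
theorem, its separate case of infinite values, and the universally measurable
Galmarino test.

Sect.~\ref{sec-main} contains the counterexample and the proofs of (i) and (ii).
Sect.~\ref{sec-cont} proves (iii) and passes to controlled processes.
Sect.~\ref{sec-app} discusses trading constraints, and Sect.~\ref{sec-conc}
concludes.

\section{General Framework}\label{sec-main}
\subsection{Notations and Preliminaries}
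We work on $\Omega=\{\omega\in C([0,T];\R^d):\omega_0=0\}$, with coordinate
process $B$, raw filtration $(\cF_s)$ and Wiener measure $P_0$. The Borel
probabilities on $\Omega$ form a Polish space $\mathfrak P(\Omega)$. Write $\cT^t$
for the stopping times with values in $[t,T]$, and call a stopping time
\emph{simple} if it takes finitely many values. Put
$S:=(\mathbb Q\cap[0,T])\cup\{T\}$.

For a stopping time $\tau$, let $\iota_\tau(\omega):=\omega_{\cdot\wedge\tau(\omega)}$,
and let $\Omega^\omega_\tau$ be the set of paths equal to $\omega$ on
$[0,\tau(\omega)]$. By Galmarino's test \cite[IV.94--103]{DM}, $\iota_\tau$ is
$\cF_\tau$-measurable, and $\cF_\tau$-measurable functions are constant on each
$\Omega^\omega_\tau$.

As in \cite{CYZ}, $\sup\emptyset=-\infty$, $\inf\emptyset=+\infty$, and
$E^P[f]=E^P[f^+]-E^P[f^-]$ with $\infty-\infty=-\infty$. This expectation is
monotone in $f$. We call $f$ \emph{quasi-integrable} if one of the two terms is
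finite.

Given an $\cF_\tau$-measurable kernel $Q$ with $Q^\omega(\Omega^\omega_\tau)=1$
for $P$-a.e.\ $\omega$, set $P\otimes_\tau Q:=\int Q^\omega P(d\omega)$. A regular
conditional distribution $(P^\omega_\tau)$ of $P$ given $\cF_\tau$ is such a
kernel, and $P\otimes_\tau P_\tau=P$. For universally measurable $f:\Omega\to\Rb$,
\begin{equation}\label{tower}
E^{P\otimes_\tau Q}[f]\le\int E^{Q^\omega}[f]\,P(d\omega),
\end{equation}
with equality if $f$ is quasi-integrable under $P\otimes_\tau Q$. Indeed, that
case is Fubini's theorem for $f^+$ and $f^-$, and otherwise the left side is
$-\infty$.

A function $f$ is upper (lower) semi-analytic if $\{f>r\}$ (resp.\ $\{f<r\}$) is
analytic for every real $r$. We use three facts about Polish spaces from
\cite[Chapter 7]{BS}.
\begin{itemize}
\item[(F1)] Borel sets are analytic, and analytic sets are universally measurable.
Countable unions, countable intersections, Borel images and Borel preimages of
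analytic sets are analytic.
\item[(F2)] If $f$ is upper (lower) semi-analytic, so is $Q\mapsto E^Q[f]$
\cite[Corollary 7.48.1]{BS}. In the lower case \cite{BS} sets
$\infty-\infty=+\infty$. Our convention only adds the analytic set
$\{Q:E^Q[f^-]=\infty\}$ to each sublevel set.
\item[(F3)] (Jankov--von Neumann, \cite[Proposition 7.49]{BS}.) An analytic set
$A\subseteq X\times Y$ contains the graph of a universally measurable map defined
on its projection to $X$. Hence, if this projection has full measure for a
probability $\mu$, some Borel map $q:X\to Y$ satisfies $(x,q(x))\in A$ for
$\mu$-a.e.\ $x$.
\end{itemize}

\subsection{Problem Formulation and Main Results}
The model consists of non-empty sets $\cP(t,\omega)\subseteq\mathfrak P(\Omega)$.
Each depends on $\omega$ only through $\omega|_{[0,t]}$, and its members are
carried by $\Omega^\omega_t$. In expressions such as $\cP(\tau,\omega)$, random
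arguments are evaluated at $\omega$. The following assumption is that of
\cite{CYZ}.

\begin{assumption}\label{ass:1}
For all $(t,\bo)$, $\tau\in\cT^t$ and $P\in\cP(t,\bo)$:\\
{\rm(i)} the set $\{(s,\omega,Q):Q\in\cP(s,\omega)\}$ is analytic;\\
{\rm(ii)} $P^\omega_\tau\in\cP(\tau,\omega)$ for $P$-a.e.\ $\omega$;\\
{\rm(iii)} $P\otimes_\tau Q\in\cP(t,\bo)$ whenever $Q$ is an
$\cF_\tau$-measurable kernel with $Q^\omega\in\cP(\tau,\omega)$ for
$P$-a.e.\ $\omega$.
\end{assumption}

The reward $\xi:\Omega\to\Rb$ is upper semi-analytic. Each
$\eta_s:\Omega\to\Rb$ is lower semi-analytic, and the paths of $\eta$ are lower
semi-continuous. For $m\in\R$, define
\[
\cP(t,\omega,m):=\{P\in\cP(t,\omega):E^P[\eta_s]\le m\text{ for all }s\in[t,T]\},
\quad V(t,\omega,m):=\sup_{P\in\cP(t,\omega,m)}E^P[\xi].
\]

\begin{definition}\label{def:M}
For $P\in\cP(t,\omega)$, the set $\cM_{t,\omega,m}(P)$ consists of the families
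$(M_\rho)_{\rho\in\cT^t}$ of real, $P$-integrable, $\cF_\rho$-measurable
variables, with $M_\rho=M_{\rho'}$ a.s.\ on $\{\rho=\rho'\}$, such that\\
(i) $M_t\le m$ a.s.;\\
(ii) $E^P[M_{\rho'}|\cF_\rho]\le M_\rho$ a.s.\ whenever $\rho\le\rho'$;\\
(iii) $\eta_s\le M_s$ a.s.\ for each $s\in[t,T]$.
\end{definition}

\begin{remark}
In \cite{CYZ}, (ii) is written for deterministic times, but $M$ is then evaluated
at $\tau$ and optional sampling is applied. Definition \ref{def:M} makes this
explicit. It includes the right-continuous and the optional strong
$(\cF_s)$-supermartingales that satisfy (i) and (iii). The counterexample below
is valid for either reading.
\end{remark}

Theorem 2.1 of \cite{CYZ} asserts that, for $\tau\in\cT^t$,
\begin{equation}\label{dpp}
\begin{split}
V(t,\bo,m)&=\sup_{P\in\cP(t,\bo,m)}\ \sup_{M\in\cM_{t,\bo,m}(P)}E^P[V(\tau,\cdot,M_\tau)]\\
&=\sup_{P\in\cP(t,\bo,m)}\ \inf_{M\in\cM_{t,\bo,m}(P)}E^P[V(\tau,\cdot,M_\tau)].
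\end{split}
\end{equation}
(The concatenated path $\bo\otimes_t\omega$ written there equals $\omega$,
$P$-a.s.) Its hypotheses are Assumption \ref{ass:1}, together with Blumenthal's
zero-one law and the martingale representation property for the laws in
$\cP(0,\cdot)$.

\begin{proposition}\label{prop:false}
There is a model satisfying these hypotheses, with $\xi=0$ and $\eta$ bounded,
continuous and adapted, in which the three members of \eqref{dpp} are $0$,
$-\infty$ and $+\infty$.
\end{proposition}
\begin{proof}
Let $d=1$ and $\cP(t,\omega)=\{W_{t,\omega}\}$, where $W_{t,\omega}$ follows
$\omega$ up to time $t$ and is Brownian afterwards. We call this the \emph{Wiener
model}. The map $(t,\omega)\mapsto W_{t,\omega}$ is continuous, and the strong
Markov property gives Assumption \ref{ass:1}(ii) and (iii). The only law at time
$0$ is $P_0$, which has the two additional properties. Take $T=3$, $t=m=0$ and
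\[
\eta_s:=\tanh(B_1)\,\sin\big(\pi(s-1)^+\big).
\]
Every $\eta_s$ has mean zero, so $V(0,\cdot,0)=0$. Every $\eta_s$ is also
$\cF_1$-measurable, so any $M\in\cM_{0,\bo,0}(P_0)$ would satisfy
\[
M_1\ge\max(\eta_{3/2},\eta_{5/2})=|\tanh B_1|>0\quad\text{a.s.}
\]
This contradicts $E^{P_0}[M_1]\le0$. Thus $\cM_{0,\bo,0}(P_0)$ is empty.
\end{proof}

\begin{remark}\label{rem:scalar}
The error is in \cite[Lemma 2.1]{CYZ}, where a bound on a supremum over dates is
used for a supremum over stopping times. No other choice of scalar levels repairs
it. In the example, $V(1,\omega,y)$ is $0$ for $y\ge|\tanh\omega_1|$ and $-\infty$
otherwise. Replacing $\tanh B_1$ by $|\tanh B_1|$ changes neither this function
nor the data on $[0,1]$, but it turns $V(0,\cdot,0)$ into $-\infty$. So these
objects do not determine the value at time $0$.
\end{remark}

We therefore give each constraint its own level. Let $(g_i)_{i\in I}$ be any
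countable family of lower semi-analytic functions on $\Omega$. For $c\in\Rb^I$,
put
\[
\cA(t,\omega,c):=\{P\in\cP(t,\omega):E^P[g_i]\le c_i\text{ for all }i\},
\qquad U(t,\omega,c):=\sup_{P\in\cA(t,\omega,c)}E^P[\xi].
\]

\begin{definition}\label{def:C}
The set $\cC_{\tau,c}(P)$ of \emph{budgets} consists of the $\cF_\tau$-measurable
maps $C:\Omega\to\Rb^I$ such that, for all $i$,
\[
E^{P^\omega_\tau}[g_i]\le C_i(\omega)\ \text{ for $P$-a.e.\ $\omega$},
\qquad E^P[C_i]\le c_i .
\]
\end{definition}

\begin{theorem}\label{thm:budget}
Let Assumption \ref{ass:1} hold. Fix $(t,\bo,c)$ and $\tau\in\cT^t$, and suppose
that $\xi$ is quasi-integrable under every law in $\cP(t,\bo)$.

{\rm(a)} For $P\in\cP(t,\bo)$ and $C\in\cC_{\tau,c}(P)$, the function
$U(\tau,\cdot,C)$ is upper semi-analytic, and
\begin{equation}\label{sandwich}
E^P[\xi]\le E^P[U(\tau,\cdot,C)]\le U(t,\bo,c).
\end{equation}

{\rm(b)} Suppose also that each $g_i$ with $c_i<\infty$ is quasi-integrable under
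these laws. Then every $P\in\cA(t,\bo,c)$ has a budget, and
\begin{equation}\label{dppU}
\begin{split}
U(t,\bo,c)&=\sup_{P\in\cA(t,\bo,c)}\ \sup_{C\in\cC_{\tau,c}(P)}E^P[U(\tau,\cdot,C)]\\
&=\sup_{P\in\cA(t,\bo,c)}\ \inf_{C\in\cC_{\tau,c}(P)}E^P[U(\tau,\cdot,C)].
\end{split}
\end{equation}
\end{theorem}

To return to $V$ we need the following conditions.

\begin{assumption}\label{ass:2}
For all $(t,\omega)$ and $P\in\cP(t,\omega)$:\\
{\rm(i)} $\eta$ is adapted, in the sense that $\eta_t(\omega)$ depends only on
$\omega|_{[0,t]}$;\\
{\rm(ii)} $\xi$ is quasi-integrable under $P$;\\
{\rm(iii)} $s\mapsto E^P[\eta_s]$ is lower semi-continuous on $[t,T]$.
\end{assumption}

The pasting step of \cite{CYZ} relies on (i) and (ii), and (iii) is what justifies
the reduction to countably many dates in \cite[Lemma 2.3]{CYZ}. By Fatou's lemma,
(iii) holds if $(\eta_s^-)_{s\in[t,T]}$ is uniformly integrable, and in particular
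if $\eta$ is bounded below.

\begin{theorem}\label{thm:super}
Let Assumptions \ref{ass:1} and \ref{ass:2} hold. Fix $(t,\bo,m)$ and
$\tau\in\cT^t$.

{\rm(a)} Take $I=S$ and $g_s=\eta_s$, with $c_s=m$ for $s\ge t$ and $c_s=+\infty$
for $s<t$. Then $\cP(t,\bo,m)=\cA(t,\bo,c)$. Hence $V(t,\bo,m)$ is given by
\eqref{dppU}, provided the $\eta_s$, $s\ge t$, are quasi-integrable under the laws
in $\cP(t,\bo)$.

{\rm(b)} For $P\in\cP(t,\bo,m)$ and $M\in\cM_{t,\bo,m}(P)$,
\[
E^P[\xi]\le E^P[V(\tau,\cdot,M_\tau)]\le V(t,\bo,m).
\]

{\rm(c)} The identity \eqref{dpp} holds if $\cM_{t,\bo,m}(P)\neq\emptyset$ for
every $P\in\cP(t,\bo,m)$. If $V(t,\bo,m)<+\infty$, this condition is also
necessary.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:budget}]
Write $u:=U(\tau,\cdot,C)$ and $G:=\{(\omega,Q):Q\in\cA(\tau,\omega,C)\}$. The set
$G$ is the intersection of $\{Q\in\cP(\tau,\omega)\}$ with the sets
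\[
\{E^Q[g_i]<r\}\cup\{C_i(\omega)\ge r\},\qquad i\in I,\ r\in\mathbb Q,
\]
so it is analytic by Assumption \ref{ass:1}(i), (F1) and (F2). Since $\{u>r\}$ is
the projection of $G\cap\{E^Q[\xi]>r\}$, the function $u$ is upper semi-analytic.

\emph{Step 1: conditioning.} By Assumption \ref{ass:1}(ii) and Definition
\ref{def:C}, $(\omega,P^\omega_\tau)\in G$ for $P$-a.e.\ $\omega$. Thus
$E^{P^\omega_\tau}[\xi]\le u(\omega)$ a.s., and \eqref{tower} gives
$E^P[\xi]\le E^P[u]$.

\emph{Step 2: pasting.} Let $\mu:=P\circ\iota_\tau^{-1}$. The sections of $G$ at
$\omega$ and at $\iota_\tau(\omega)$ coincide, so $E^P[u]=\int u\,d\mu$. We may
suppose that this exceeds $-\infty$. Fix a real $a<\int u\,d\mu$. By monotone
convergence, a real Borel version $h$ of $(u\wedge n)-1/n$ satisfies, for large
$n$,
\[
h<u\quad\mu\text{-a.e.},\qquad \int h\,d\mu>a .
\]
The set
\[
A:=G\cap\bigcup_{r\in\mathbb Q}\{(\omega,Q):E^Q[\xi]>r>h(\omega)\}
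\]
is analytic, and its projection $\{u>h\}$ has full $\mu$-measure. Take $q$ from
(F3) and put $Q^\omega:=q(\iota_\tau(\omega))$. This kernel is
$\cF_\tau$-measurable, and $Q^\omega\in\cA(\tau,\omega,C)$ for
$P$-a.e.\ $\omega$. Hence $R:=P\otimes_\tau Q$ lies in $\cP(t,\bo)$ by Assumption
\ref{ass:1}(iii). By \eqref{tower}, which is an equality for $\xi$,
\[
E^R[g_i]\le E^P[C_i]\le c_i\quad(i\in I),\qquad E^R[\xi]\ge\int h\,d\mu>a .
\]
Thus $U(t,\bo,c)>a$. As $a$ was arbitrary, (a) follows.

For (b), let $P\in\cA(t,\bo,c)$. Put $C_i:=E^P[g_i|\cF_\tau]$ if $c_i<\infty$, and
$C_i:=+\infty$ otherwise. This is a budget. Now take the supremum or the infimum
over $C$ in \eqref{sandwich}, and then the supremum over $P$.
\end{proof}

Theorem \ref{thm:super} rests on the observation that a stopped supermartingale is
a budget. We state it in a form that also serves in Sect.~\ref{sec-cont}. For a
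countable set $\Sigma$ of simple stopping times, let
\[
V_\Sigma(t,\omega,m):=\sup\big\{E^P[\xi]:P\in\cP(t,\omega),\
E^P[\eta_\sigma]\le m\text{ for all }\sigma\in\Sigma\text{ with }
\sigma(\omega)\ge t\big\}.
\]

\begin{lemma}\label{lem:stop}
Let Assumptions \ref{ass:1} and \ref{ass:2}{\rm(i),(ii)} hold. For
$P\in\cP(t,\bo)$, $M\in\cM_{t,\bo,m}(P)$ and $\tau\in\cT^t$,
\[
E^P[\xi]\le E^P[V_\Sigma(\tau,\cdot,M_\tau)]\le V_\Sigma(t,\bo,m).
\]
\end{lemma}
\begin{proof}
Take $I=\Sigma$ and $g_\sigma=\eta_\sigma$, which is lower semi-analytic because
$\sigma$ is simple. If $\sigma(\bo)<t$, then $\sigma<t$ a.s., and we put
$c_\sigma=C_\sigma=+\infty$. Otherwise $\sigma\ge t$ a.s.; we identify $\sigma$
with $\sigma\vee t$ and put $c_\sigma=m$ and $C_\sigma=M_{\sigma\wedge\tau}$. In
this case
\[
\eta_\sigma\le M_\sigma,\qquad
E^P[M_\sigma|\cF_\tau]=E^P[M_\sigma|\cF_{\sigma\wedge\tau}]\le C_\sigma,\qquad
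E^P[C_\sigma]\le m .
\]
So $C\in\cC_{\tau,c}(P)$, and $U(t,\bo,c)=V_\Sigma(t,\bo,m)$ by definition.

For $P$-a.e.\ $\omega$, the following holds for all $\sigma\in\Sigma$. If
$\sigma(\omega)\ge\tau(\omega)$, then $C_\sigma(\omega)=M_\tau(\omega)$. If
$\sigma(\omega)<\tau(\omega)$, then by adaptedness every $Q\in\cP(\tau,\omega)$
has $E^Q[\eta_\sigma]=\eta_\sigma(\omega)\le C_\sigma(\omega)$, so this constraint
excludes nothing. Hence $U(\tau,\cdot,C)=V_\Sigma(\tau,\cdot,M_\tau)$ a.s., and
the claim is \eqref{sandwich}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:super}]
By Assumption \ref{ass:2}(iii), the set $\{s\in[t,T]:E^P[\eta_s]\le m\}$ is
closed. It therefore equals $[t,T]$ once it contains $S\cap[t,T]$. This proves (a)
and shows that $V=V_S$ everywhere, so (b) is Lemma \ref{lem:stop} with $\Sigma=S$.
If none of the sets $\cM_{t,\bo,m}(P)$ is empty, optimizing in (b) over $M$ and
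then over $P$ gives \eqref{dpp}. If one is empty, the last member of \eqref{dpp}
is $+\infty$.
\end{proof}

\begin{remark}\label{rem:sharp}
No item of Assumption \ref{ass:2} can be deleted from Theorem \ref{thm:super}.
Each example below has $d=1$ and satisfies Assumption \ref{ass:1} and the other two
items.

(i) Let $\cP(t,\omega)$ consist of the Dirac masses on $\Omega^\omega_t$, with
$T=2$, $\xi=B_2$ and $\eta_s=(1-s)^+B_2$. At $t=m=0$, every admissible law admits
$M\equiv0$. But $V(0,\cdot,0)=0$ and $V(1,\cdot,0)=+\infty$.

(ii) In the Wiener model take $T=2$, $\eta=0$ and $\xi=e^{B_1^2}(B_2-B_1)$. Again
$M\equiv0$ is allowed, but $V(0,\cdot,0)=-\infty$ and $V(1,\cdot,0)=0$.

(iii) In the Wiener model take $T=4$, $\xi=0$, $X=3+\tanh B_1$, and a set
$N\subset(2,4)$ that is not Lebesgue measurable. Let $\eta_s=-\infty$ for $s\le2$.
For $s>2$, let
\[
\eta_s=-\exp\Big(\frac{B_2-B_1}{s-X}-\frac1{2(s-X)^2}\Big)\ \text{ if }s\ne X,
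\qquad \eta_s=-\one_N(s)\ \text{ if }s=X .
\]
Each $\eta_s$ is Borel, and the paths are lower semi-continuous. Under
$W_{1,\omega}$, the mean of $\eta_s$ is $-1$ for every $s>2$ other than
$X(\omega)$. So $V(1,\omega,-1)=0$ exactly when $X(\omega)\in N$. Thus $V$ is not
even measurable, and part (a) fails.
\end{remark}

\section{Stochastic Control under Expectation Constraints}\label{sec-cont}
\subsection{Constraints at Stopping Times}
We now identify the problem to which \eqref{dpp} belongs. Let $\cP^*(t,\omega,m)$
be the set of $P\in\cP(t,\omega)$ with $E^P[\eta_\sigma]\le m$ for every simple
$\sigma\in\cT^t$, and let $V^*(t,\omega,m)$ be the supremum of $E^P[\xi]$ over
this set. We use simple times because $\eta$ is not assumed to be jointly
measurable.

\begin{theorem}\label{thm:stop}
Let Assumptions \ref{ass:1} and \ref{ass:2}{\rm(i),(ii)} hold. Suppose that
$(\eta^-_s)_{s\in[t,T]}$ is uniformly integrable under each $P\in\cP(t,\omega)$,
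for all $(t,\omega)$. Then \eqref{dpp} holds with $V^*$ and $\cP^*$ in place of
$V$ and $\cP$. Moreover, if $V(t,\bo,m)<+\infty$, the original identity
\eqref{dpp} holds if and only if $\cP(t,\bo,m)=\cP^*(t,\bo,m)$.
\end{theorem}

For $s\in S$, fix a countable algebra $\mathcal G_s$ generating $\cF_s$. Let
$\Sigma^*$ be the countable set of stopping times
\begin{equation}\label{sigma}
\omega\mapsto\min\big(\{s_j:\omega\in A_j\}\cup\{T\}\big),\qquad
k\ge1,\quad s_1,\dots,s_k\in S,\quad A_j\in\mathcal G_{s_j}.
\end{equation}
It contains the constants in $S$. The next lemma is the classical Snell envelope
construction. For constraints at stopping times in a Brownian filtration it
appears in \cite[Lemma 2.3]{DESZ}. We avoid aggregation by working with families
of random variables, as in \cite{KQ}.

\begin{lemma}\label{lem:snell}
Let $\eta$ be adapted, let $P\in\cP(t,\omega)$, and let
$(\eta^-_s)_{s\in[t,T]}$ be uniformly integrable under $P$. The following are
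equivalent:\\
{\rm(a)} $\cM_{t,\omega,m}(P)\ne\emptyset$;\\
{\rm(b)} $P\in\cP^*(t,\omega,m)$;\\
{\rm(c)} $E^P[\eta_\sigma]\le m$ for all $\sigma\in\Sigma^*$ with
$\sigma(\omega)\ge t$.
\end{lemma}
\begin{proof}
Under (a), $E^P[\eta_\sigma]\le E^P[M_\sigma]\le m$ for simple $\sigma\in\cT^t$,
which is (b). Next, (b) implies (c) because $\sigma(\omega)\ge t$ gives
$\sigma=\sigma\vee t$ a.s.

Assume (c). Then $\eta_s$ is integrable for $s\in S\cap[t,T]$. For $\rho\in\cT^t$,
let $\cS_\rho$ be the set of simple $S$-valued stopping times $\sigma\ge\rho$; it
contains $T$. Given $\sigma\in\cS_t$ with values $s_1,\dots,s_k$, approximate each
event $\{\sigma=s_j\}$ in measure by sets of $\mathcal G_{s_j}$. Then
\eqref{sigma} yields $\sigma_n\in\Sigma^*$ with values in $\{s_1,\dots,s_k,T\}$
and $P(\sigma_n\ne\sigma)\to0$. Dominated convergence gives
$E^P[\eta_\sigma]\le m$. Define
\[
M_\rho:=\esssup_{\sigma\in\cS_\rho}E^P[\eta_\sigma|\cF_\rho].
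\]

If $\sigma,\sigma'\in\cS_\rho$ and $A\in\cF_\rho$, then
$\sigma\one_A+\sigma'\one_{A^c}\in\cS_\rho$. So these conditional expectations are
directed upwards, and $M_\rho$ is the limit of an increasing sequence of them. By
monotone convergence, $M_\rho$ is integrable with $E^P[M_\rho]\le m$. As $\cF_t$
is $P$-trivial, this gives Definition \ref{def:M}(i). Monotone convergence also
gives (ii), because $\cS_{\rho'}\subseteq\cS_\rho$ for $\rho\le\rho'$.

For arbitrary $\rho,\rho'$, let $A=\{\rho=\rho'\}$. Each $\sigma\in\cS_\rho$
agrees on $A$ with $\sigma\one_A+T\one_{A^c}\in\cS_{\rho'}$. Hence
$M_\rho\le M_{\rho'}$ a.s.\ on $A$, and equality follows by symmetry.

Finally, let $s\in[t,T]$ and take $s_n\in S\cap[s,T]$ with $s_n\to s$. For
$A\in\cF_s$, lower semi-continuity and Fatou's lemma give
\[
E^P[\eta_s\one_A]\le\liminf_n E^P[\eta_{s_n}\one_A]\le E^P[M_s\one_A].
\]
Since $\eta_s=\eta_s\circ\iota_s$ has an $\cF_s$-measurable version, (iii)
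follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stop}]
By Lemma \ref{lem:snell}, $V^*=V_{\Sigma^*}$, and the laws in $\cP^*(t,\bo,m)$ are
exactly those with $\cM_{t,\bo,m}(P)\ne\emptyset$. Optimizing in Lemma
\ref{lem:stop} gives the first claim. Theorem \ref{thm:super}(c) gives the second.
\end{proof}

\begin{remark}
Lemma \ref{lem:snell} does not depend on how Definition \ref{def:M} is read. A
process that satisfies the definition only at deterministic times already implies
(b), by optional sampling in discrete time. Conversely, every family restricts to
such a process.
\end{remark}

\subsection{Strong DPP for Controlled Processes}
Suppose that $\cP(t,\omega)$ is the set of laws of continuous processes
$X^{t,\omega,\nu}$, indexed by controls $\nu\in\mathcal U(t,\omega)$. Rewards and
constraints depend on $\nu$ only through this law. If the laws satisfy the
hypotheses of one of our theorems, its conclusion therefore holds with suprema
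over controls. For instance, under those of Theorem \ref{thm:budget}(b), and with
$X=X^{t,\bo,\nu}$,
\[
U(t,\bo,c)=\sup_{\nu}\,\sup_C E\big[U(\tau(X),X,C(X))\big]
=\sup_{\nu}\,\inf_C E\big[U(\tau(X),X,C(X))\big].
\]
Here $\nu$ ranges over the controls with $E[g_i(X)]\le c_i$ for all $i$, and $C$
over the budgets for the law of $X$.

\section{Applications in Quantitative Finance}\label{sec-app}
Throughout this section, Assumptions \ref{ass:1} and \ref{ass:2}(ii) are in force.

\subsection{State, Floor, Drawdown Constraints}
Almost sure constraints are not affected by the counterexample. Let $\eta\ge0$ be
adapted and let $m=0$. Every admissible law admits $M\equiv0$, so Theorem
\ref{thm:super}(b) gives
\[
V(t,\bo,0)=\sup_{P\in\cP(t,\bo,0)}E^P[V(\tau,\cdot,0)].
\]
The choice $\eta_s=\operatorname{dist}(B_s,K)$ keeps the state in a closed set
$K$. For $d=1$, the choice $\eta_s=(\beta_s-B_s)^+$ imposes a continuous floor
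$\beta$. A drawdown constraint with initial wealth $x$ and continuous fraction
$\alpha$ corresponds to
$\eta_s=\big(\alpha(s)\max_{r\le s}(x+B_r)-x-B_s\big)^+$.

\subsection{Quantile Hedging}
For closed $K$, the requirement $P(B_s\in K)\ge\gamma$ at all dates corresponds to
$\eta_s=\one_{\{B_s\notin K\}}$ and $m=1-\gamma$. Here the scalar formula
\cite[Theorem 4.2]{CYZ} can fail. In the Wiener model take $\xi=0$,
$K=(-\infty,0]$ and $\gamma=1/2$, so that $P_0$ is admissible. Let $\sigma=T/2$ on
$\{B_{T/2}>0\}$ and $\sigma=T$ elsewhere. Then
\[
E^{P_0}[\eta_\sigma]=\tfrac12+P_0(B_{T/2}\le0<B_T)>\tfrac12,
\]
so no auxiliary supermartingale exists. Since $\eta$ is bounded and adapted, with
lower semi-continuous paths, Theorem \ref{thm:super}(a) supplies a valid DPP for
every closed $K$ and every $\gamma$. Its state records one probability level for
each date in $S$.

\section{Conclusions}\label{sec-conc}
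A single number cannot in general summarize expectation constraints imposed at all
dates, and the main theorem of \cite{CYZ} fails for this reason. With one level
per constraint, a DPP follows from Assumption \ref{ass:1} and quasi-integrability
by conditioning and one measurable selection. Under Assumption \ref{ass:2}, the
supermartingale formula is a consequence whenever its auxiliary supermartingales
exist. If $\eta^-$ is also uniformly integrable, they exist precisely for the laws
that meet the constraint at all simple stopping times.

\end{document}
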